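# A Short Proof of the Shannon Theoretic Limits on Noisy Compressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akçakaya and Tarokh showed that the support of a vector in $\mathbb C^M$ with $L=\Theta(M)$ non-zero entries can be recovered from $O(L)$ noisy Gaussian measurements, provided that these entries are not too small. We prove this theorem using one change of basis, two scalar Gaussian integrals and a geometric series. The argument gives a closed-form error bound in every dimension. It shows that $5L$ measurements suffice, under a weaker hypothesis than the original one. We also give short proofs of the accompanying results on partial recovery and of the converses.

## I. Introduction

Let $\mathbf x\in\mathbb C^M$ be an unknown vector with exactly $L$ non-zero entries, and suppose that we observe
$$\mathbf y=\mathbf{Ax}+\mathbf n, \tag{1}$$
where $\mathbf A$ is a known $N\times M$ Gaussian matrix and $\mathbf n$ is Gaussian noise. The question is how large $N$ must be for a decoder of unlimited complexity to locate the non-zero entries.

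Wainwright [2] studied the least squares decoder for this problem, by conditioning on a good event for the noise and applying tail bounds for central and non-central chi-square variables. Akçakaya and Tarokh [1] treated three recovery criteria with a joint typicality decoder. They proved that $N=O(L)$ suffices when $L$ is proportional to $M$, and gave converses. Their proof for exact recovery also rests on chi-square tail bounds. It finds the largest term of a union bound by differentiating the exponent twice and counting the positive roots of a quartic. Aeron, Saligrama and Zhao [3] took a route through singular values of submatrices, for $L/M\le 0.04$. Partial recovery was studied further in [4], and correlated designs in [5].

The closest earlier proof, and the shortest known to us, is that of Rahnama Rad [6]. He compares two candidate supports through the moment generating function of an indefinite quadratic form. This takes a matrix Gaussian integral, a resolvent estimate and the eigenvalue structure of a difference of two projections. He then controls the union bound by proving that its exponent is convex, under a side condition.

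In this note we shorten both steps. First, after one inequality, the comparison of two supports involves only independent scalars, so no matrix computation is needed. Second, Bernoulli's inequality bounds the whole union bound by one geometric series, so its largest term never has to be found. No concentration inequality or random matrix estimate is used.

The individual devices are known. Passing to the intersection of two supports is common in model selection; see [7, proof of Lemma 4]. Our scalar computation is the Bhattacharyya bound familiar from fading channels [8], and similar Chernoff bounds are used for support recovery when the non-zero values are known [9]. Our use of Bernoulli's inequality amounts to concavity of the logarithm, which plays a related role for superposition codes [10]. The converses follow Arimoto's method [11]. The contribution here is the short proof obtained by combining these devices; the orders of growth are already known.

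Section II contains the statements. Achievability is proved in Section III and the converses in Section IV. Section V treats $L=o(M)$.

## II. Main Results

In (1), the entries of $\mathbf A$ are $\mathcal N_C(0,1)$, those of $\mathbf n$ are $\mathcal N_C(0,\nu^2)$ with $\nu>0$ fixed, and all are independent. We write
$$\mathcal I=\operatorname{supp}(\mathbf x),\qquad \mu=\min_{i\in\mathcal I}|x_i|,\qquad P=\|\mathbf x\|^2,$$
and assume $1\le L<M$. The *linear regime* means that $M\to\infty$ and $L=\lfloor M/\beta\rfloor$ for a fixed $\beta>2$, with $\mathbf x$ and $N$ depending on $M$. Logarithms are natural, and $H$ is the binary entropy function.

A decoder maps $(\mathbf A,\mathbf y)$ to a set $\mathcal J$ of $L$ indices. The number of indices and the energy that $\mathcal J$ misses are
$$K_{\mathcal J}=|\mathcal I\setminus\mathcal J|,\qquad \Delta_{\mathcal J}=\sum_{i\in\mathcal I\setminus\mathcal J}|x_i|^2\ \ge\ K_{\mathcal J}\,\mu^2 .$$
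For fixed $\alpha,\gamma\in(0,1)$, the three criteria of [1] count $\mathcal J$ as correct in the following cases.

- Error Metric 1: $K_{\mathcal J}=0$.
- Error Metric 2: $K_{\mathcal J}<\alpha L$.
- Error Metric 3: $\Delta_{\mathcal J}<\gamma P$.

Let $p_j(\mathbf A)$ be the error probability for Error Metric $j$ given $\mathbf A$, and let $p_j=\mathbb E\,p_j(\mathbf A)$. The achievability results use the *least squares decoder*, which selects $L$ columns of $\mathbf A$ whose span is nearest to $\mathbf y$.

A converse cannot concern a single support, since a decoder could always output that support. As in the channel coding argument of [1], we therefore fix the list of non-zero values and place it, in order, on a uniformly random support. The decoder may know the list. We write $\bar p_j(\mathbf A)$ and $\bar p_j$ for the resulting error probabilities.

**Theorem 2.1** (Achievability for Error Metric 1). *For every $\mathbf x$ and every $N>L$,*
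$$p_1\le M^2\Big(1+\frac{L\mu^2}{4\nu^2}\Big)^{-(N-L)/L}. \tag{2}$$
*In particular, in the linear regime $p_1\to0$ whenever $L\mu^4\to\infty$ and $N\ge5L$.*

*Proof:* See Section III-C.1. ∎

**Corollary 2.2.** *In the linear regime, let $L\mu^4\to\infty$ and $N\ge 6L$. Then for large $L$ we have $p_1\le e^{-\sqrt L}$, and $\mathbb P(p_1(\mathbf A)\ge\xi)\le e^{-\sqrt L}/\xi$ for all $\xi>0$.*

*Proof:* See Section III-C.2. ∎

**Theorem 2.3** (Converse for Error Metric 1). *In the linear regime, suppose that*
$$N\le \frac{C\,L}{\log(1+P/\nu^2)} \tag{3}$$
*for a constant $0<C<\beta H(1/\beta)$. Then for every decoder, $\bar p_1\to1$ exponentially fast in $M$.*

*Proof:* See Section IV-B. ∎

**Theorem 2.4** (Achievability for Error Metrics 2 and 3). *Put $\delta_2=\alpha L\mu^2$ and $\delta_3=\gamma P$. For $j=2,3$, every $\mathbf x$ and every $N>L$,*
$$p_j\le\Big(\frac{2eM}{L}\Big)^{L}\Big(1+\frac{\delta_j}{4\nu^2}\Big)^{-(N-L)}. \tag{4}$$
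*In particular, in the linear regime with $\delta_j$ constant, $p_j\to0$ exponentially fast in $M$ if $N\ge CL$ for a constant*
$$C>1+\frac{\log(2e\beta)}{\log(1+\delta_j/(4\nu^2))}.$$

*Proof:* See Section III-C.3. ∎

For $0\le\alpha<1-1/\beta$, define
$$C_{\alpha,\beta}=\beta H\Big(\frac1\beta\Big)-H(\alpha)-(\beta-1)H\Big(\frac{\alpha}{\beta-1}\Big).$$
This number is positive, by strict concavity of $H$ at the points $1-\alpha$ and $\alpha/(\beta-1)$ with weights $1/\beta$ and $1-1/\beta$.

**Theorem 2.5** (Converse for Error Metrics 2 and 3). *In the linear regime, let $0<\alpha<1-1/\beta$, and suppose that (3) holds for a constant $0<C<C_{\alpha,\beta}$. Then for every decoder, $\bar p_2\to1$ exponentially fast in $M$. The same is true of $\bar p_3$ if $\gamma P\le\alpha L\mu^2$ for all large $M$.*

*Proof:* See Section IV-B. ∎

**Corollary 2.6.** *Outside a set of matrices of exponentially small probability, $p_j(\mathbf A)$ is exponentially small under the asymptotic conditions of Theorem 2.4. The same holds for $1-\bar p_j(\mathbf A)$ under the conditions of Theorems 2.3 and 2.5.*

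*Proof:* Apply Markov's inequality in the form $\mathbb P(Z>\sqrt{\mathbb EZ})\le\sqrt{\mathbb EZ}$ to $Z=p_j(\mathbf A)$ or $Z=1-\bar p_j(\mathbf A)$. ∎

### A. Discussion of the Results

The main theorem of Akçakaya and Tarokh [1, Theorem 2.1] assumes $L\mu^4/\log L\to\infty$ and concludes that $C_1L$ measurements suffice for exact recovery. Its proof takes $C_1>9+4\log(\beta-1)$. Theorem 2.1 above contains this result, drops the factor $\log L$, and has a constant independent of $\beta$. Unlike the typicality decoder, the least squares decoder does not need to know $\mu$ or $\nu$. Corollary 2.2 gives the superpolynomial decay asserted in [1, Corollary 2.2].

The remaining statements cover the other results of [1, Section II]. The converse thresholds are the ones derived in the proofs there. For Error Metric 1, the threshold (3) is written in [1] as $C_2L/\log P$, with $C_2$ depending on $\beta$, $P$ and $\nu$. For $\alpha\ge1-1/\beta$ the constant obtained in [1] is zero, so Theorem 2.5 loses nothing by excluding that range.

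The whole proof of the main theorem consists of Lemma 3.1 and Section III-C.1.

## III. Achievability Proofs

### A. Notation

Dividing (1) by $\nu$, we assume $\nu=1$ in Sections III and IV. Let $\mathbf a_i$ be the columns of $\mathbf A$, and let $V_{\mathcal J}=\operatorname{span}\{\mathbf a_i:i\in\mathcal J\}$. Let $D_{\mathcal J}$ be the squared distance from $\mathbf y$ to $V_{\mathcal J}$.

We need two scalar integrals. If $z\sim\mathcal N_C(0,\sigma^2)$ and $b\in\mathbb C$, then $|z|^2$ is exponential with mean $\sigma^2$, and $\operatorname{Re}(\bar bz)$ is a centered real Gaussian with variance $|b|^2\sigma^2/2$. Hence
$$\mathbb E\,e^{\lambda|z|^2}=\frac1{1-\lambda\sigma^2}\quad(\lambda\sigma^2<1),\qquad \mathbb E\,e^{\operatorname{Re}(\bar bz)}=e^{|b|^2\sigma^2/4}. \tag{5}$$

### B. Comparing Two Supports

The least squares decoder can output $\mathcal J$ only if $D_{\mathcal J}\le D_{\mathcal I}$.

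**Lemma 3.1.** *Let $N>L$ and let $\mathcal J\ne\mathcal I$ have $L$ elements. With $K=K_{\mathcal J}$ and $\Delta=\Delta_{\mathcal J}$,*
$$\mathbb P(D_{\mathcal J}\le D_{\mathcal I})\le 2^{K}\,(1+\Delta/4)^{-(N-L)}.$$

*Proof:* Condition on the columns indexed by $\mathcal J$, which are almost surely linearly independent. Using only these columns, choose by Gram–Schmidt an orthonormal basis of $\mathbb C^N$ whose first $L-K$ vectors span $V_{\mathcal I\cap\mathcal J}$ and whose first $L$ vectors span $V_{\mathcal J}$.

Put $\mathbf v=\sum_{i\in\mathcal I\setminus\mathcal J}x_i\mathbf a_i$. The isotropic Gaussian vectors $\mathbf v$ and $\mathbf n$ are independent of each other and of the conditioned columns. Their coordinates in the new basis, $v_i\sim\mathcal N_C(0,\Delta)$ and $n_i\sim\mathcal N_C(0,1)$, are therefore all independent. We have
$$D_{\mathcal J}=\sum_{i>L}|n_i+v_i|^2,\qquad D_{\mathcal I}\le\sum_{i>L-K}|n_i|^2 .$$
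The equality holds because $\mathbf y-(\mathbf n+\mathbf v)\in V_{\mathcal J}$. The inequality holds because $V_{\mathcal I}$ contains both $\mathbf y-\mathbf n$ and the first $L-K$ basis vectors.

By Markov's inequality and independence,
$$\mathbb P(D_{\mathcal J}\le D_{\mathcal I})\le\mathbb E\,e^{(D_{\mathcal I}-D_{\mathcal J})/2}\le\Big(\mathbb E\,e^{|n_1|^2/2}\Big)^{K}\Big(\mathbb E\,e^{-\operatorname{Re}(\bar v_1n_1)-|v_1|^2/2}\Big)^{N-L}.$$
By (5), the first expectation on the right is $2$. Integrating over $n_1$ and then over $v_1$, the second is $\mathbb E\,e^{-|v_1|^2/4}=(1+\Delta/4)^{-1}$. ∎

### C. Proofs for the Three Error Metrics

#### 1) Proof of Theorem 2.1 (Error Metric 1)

Put $s=\mu^2/4$, and let $q=M^2(1+Ls)^{-(N-L)/L}$ be the right side of (2). We may assume $q\le1$.

For $1\le K\le L$, the number of sets $\mathcal J$ with $K_{\mathcal J}=K$ is
$$\binom LK\binom{M-L}K\le\big(L(M-L)\big)^K\le(M^2/4)^K,$$
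and each of them has $\Delta_{\mathcal J}/4\ge Ks$. Bernoulli's inequality gives $(1+Ks)^{L/K}\ge1+Ls$. So by the union bound and Lemma 3.1,
$$p_1\le\sum_{K=1}^{L}\Big(\frac{M^2}{2}\Big)^{K}(1+Ks)^{-(N-L)}\le\sum_{K=1}^{L}\Big(\frac q2\Big)^{K}\le q. \tag{6}$$
This proves (2). If $N\ge5L$, then
$$q\le\frac{M^2}{(Ls)^4}=\Big(\frac{16\,M/L}{L\mu^4}\Big)^2,$$
which tends to $0$ when $M/L\to\beta$ and $L\mu^4\to\infty$. ∎

#### 2) Proof of Corollary 2.2

Take the factor $(1+Ks)^{-L}\le(1+s)^{-L}$ out of each term of the first sum in (6). What remains is the same sum for $N-L\ge5L$ measurements, which we have just shown to be at most $1$ for large $L$. Since $s\sqrt L\to\infty$, eventually $p_1\le(1+2/\sqrt L)^{-L}\le e^{-\sqrt L}$. Markov's inequality gives the second claim. ∎

#### 3) Proof of Theorem 2.4 (Error Metrics 2 and 3)

A set $\mathcal J$ that is incorrect for Error Metric $j$ has $\Delta_{\mathcal J}\ge\delta_j$. By Lemma 3.1, it is output with probability at most $2^L(1+\delta_j/4)^{-(N-L)}$. There are at most $\binom ML\le(eM/L)^L$ such sets, which proves (4). In the linear regime with $N\ge CL$, this gives
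$$\frac1L\log p_j\le\log(2e\beta)-(C-1)\log(1+\delta_j/4)+o(1),$$
and the constant on the right is negative. ∎

### D. Two Remarks

Neither remark is needed above. They show that the brevity of the proof does not depend on the complex model or on the hypothesis $L\mu^4\to\infty$.

*Real measurements.* For the real Gaussian model, use the exponent $(D_{\mathcal I}-D_{\mathcal J})/4$ in Lemma 3.1. The two scalar expectations become $\sqrt2$ and $(1+\Delta/4)^{-1/2}$, so the bound is $2^{K/2}(1+\Delta/4)^{-(N-L)/2}$. This implies [6, Lemma 6], which has $e$ in place of the base $2$ and $3-2\sqrt2$ in place of $1/4$.

*Weaker signals.* Define $t>0$ by $(1+t)^{N-L}=8^M$. By Lemma 3.1, the sets with $K_{\mathcal J}s>t$ contribute at most $2^M\cdot2^M\cdot8^{-M}$ to $p_1$. For $Ks\le t$, Bernoulli's inequality gives $(1+Ks)^{t/(Ks)}\ge1+t$, and hence $(1+Ks)^{N-L}\ge8^{MKs/t}$. Summing as in (6),
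$$p_1\le2^{-M}+M^2\,8^{-Ms/t}.$$
In the linear regime with $N\ge C_1L$ and $C_1>1$, we have $\limsup t\le8^{\beta/(C_1-1)}-1$. Thus every $C_1>1$ suffices if $L\mu^2/\log L\to\infty$. A large enough $C_1$ suffices if $L\mu^2/\log L$ is merely bounded away from zero, which is the scaling reached in [2] and [6].

## IV. Proofs of Converses

### A. Decoding with Known Coefficients

The list of non-zero values is now fixed, so $\mathbf x$ is determined by $\mathcal I$, which is uniform among $T=\binom ML$ sets. The following lemma is Arimoto's argument [11], written for this model.

**Lemma 4.1.** *Suppose that each possible output is correct for at most $e^{-R}\,T$ supports, and that $N\log(1+P)\le\theta R$ with $0<\theta<1$. Then every decoder is correct with probability at most $\exp\big(-(1-\sqrt\theta)^2R\big)$.*

*Proof:* By conditioning on any internal randomness, we may take the decoder to be deterministic. Let $f_{\mathcal I}(\mathbf y)=\pi^{-N}e^{-\|\mathbf y-\mathbf{Ax}\|^2}$ be the density of the observation given $\mathbf A$ and $\mathcal I$. Let $S=S(\mathbf A,\mathbf y)$ be the family of supports for which the output is correct, and put $r=1/\sqrt\theta>1$. By Hölder's inequality in $\mathcal I$ and then Jensen's inequality in $\mathbf A$,
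$$\mathbb P(\text{correct})=\int\mathbb E_{\mathbf A}\Big[\frac1T\sum_{\mathcal I\in S}f_{\mathcal I}(\mathbf y)\Big]d\mathbf y\le e^{-R(1-1/r)}\int\Big(\frac1T\sum_{\mathcal I}\mathbb E_{\mathbf A}\big[f_{\mathcal I}(\mathbf y)^r\big]\Big)^{1/r}d\mathbf y .$$
For every support, $\mathbf{Ax}\sim\mathcal N_C(0,PI_N)$. Convolving two Gaussian densities therefore gives, for each fixed $\mathbf y$,
$$\mathbb E_{\mathbf A}\big[f_{\mathcal I}(\mathbf y)^r\big]=\pi^{-rN}(1+rP)^{-N}e^{-r\|\mathbf y\|^2/(1+rP)}.$$
So the last integral equals $(1+rP)^{N(1-1/r)}$. By Bernoulli's inequality, $(1+rP)^N\le(1+P)^{rN}\le e^{r\theta R}$. The claim follows because $r\theta=1/r=\sqrt\theta$. ∎

### B. Proofs of Theorems 2.3 and 2.5

For Error Metric 1 put $\alpha=0$, and note that $C_{0,\beta}=\beta H(1/\beta)$. In all three cases a correct output satisfies $K_{\mathcal J}\le\alpha L$. For Error Metric 3 this follows from $K_{\mathcal J}\mu^2\le\Delta_{\mathcal J}<\gamma P\le\alpha L\mu^2$. A given output is therefore correct for at most
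$$B=\sum_{0\le K\le\alpha L}\binom LK\binom{M-L}K \tag{7}$$
supports.

The ratio of term $K$ to term $K-1$ exceeds $(L-K)(M-L-K)/K^2$, which is at least $1$ because $K/L\le\alpha<1-L/M$. Hence $B$ is at most $L+1$ times the last term. Stirling's formula, in the form $\log\binom nm=nH(m/n)+O(\log n)$, now gives
$$\log(T/B)\ge(C_{\alpha,\beta}-o(1))L .$$
Choose $C'$ with $C<C'<C_{\alpha,\beta}$. For large $M$, Lemma 4.1 applies with $R=C'L$ and $\theta=C/C'$. It bounds the probability of a correct output by $\exp\big(-(\sqrt{C'}-\sqrt C)^2L\big)$. ∎

## V. Sublinear Regime

The bounds (2) and (4) and Lemma 4.1 hold in all dimensions, so they also apply when $M\to\infty$ and $L=o(M)$.

**Theorem 5.1** (Achievability). *Let $L=o(M)$.*

1. *If $L\mu^4\to\infty$ and $N\ge CL\log(M-L)$ for a constant $C>0$, then $p_1\to0$.*
2. *For $j=2,3$, if $\delta_j$ is constant and $N\ge CL\log(M/L)$ for a constant $C>1/\log(1+\delta_j/(4\nu^2))$, then $p_j\to0$.*

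*Proof:* In the first case $L\mu^2\ge\sqrt{L\mu^4}\to\infty$ and $(N-L)/L\ge(C-o(1))\log M$, so the right side of (2) tends to $0$. The second case follows from (4), since $M/L\to\infty$. ∎

**Theorem 5.2** (Converse). *Let $L=o(M)$. For Error Metric 1 put $\alpha=0$. For Error Metric 3, let $\alpha<1$ be a constant with $\gamma P\le\alpha L\mu^2$ for all large $M$. If*
$$N\le\frac{C\,L\log(M/L)}{\log(1+P/\nu^2)}$$
*for a constant $0<C<1-\alpha$, then $\bar p_j\to1$ for every decoder.*

*Proof:* For $K\le\alpha L$ we have $\binom{M-L}K\le(M/L)^KL^K/K!\le(M/L)^{\alpha L}e^L$. So (7) gives $B\le(2e)^L(M/L)^{\alpha L}$, while $T\ge(M/L)^L$. Choose $C<C'<1-\alpha$. For large $M$, Lemma 4.1 applies with $R=C'L\log(M/L)\to\infty$ and $\theta=C/C'$. ∎

Theorem 5.1 contains the achievability results of [1, Section V]. The converses there are stated with $\log(M-L)$ in place of $\log(M/L)$. The two have the same order when $L\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and we recover those statements only under such a restriction. Some restriction is necessary. If $L=\lfloor M/\log M\rfloor$ and $|x_i|^2=1/L$ on the support, then Theorem 5.1 gives recovery for Error Metric 2 from $O(L\log\log M)$ measurements, which is $o(L\log(M-L))$.

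## References

Statement numbers and descriptions of proofs refer to the arXiv versions.

[1] M. Akçakaya and V. Tarokh, "Shannon theoretic limits on noisy compressive sampling," arXiv:0711.0366, 2007.

[2] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," arXiv:math/0702301, 2007.

[3] S. Aeron, V. Saligrama and M. Zhao, "Information theoretic bounds for compressed sensing," arXiv:0804.3439, 2008.

[4] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," arXiv:1006.3128, 2010.

[5] M. Gao and B. Aragam, "Optimality and computational barriers in variable selection under dependence," arXiv:2510.03990, 2025.

[6] K. Rahnama Rad, "Sharp sufficient conditions on exact sparsity pattern recovery," arXiv:0910.0456, 2009. Journal version: "Nearly sharp sufficient conditions on exact sparsity pattern recovery," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

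[7] E. Arias-Castro and K. Lounici, "Variable selection with exponential weights and $\ell_0$-penalization," arXiv:1208.2635, 2012.

[8] V. Tarokh, N. Seshadri and A. R. Calderbank, "Space-time codes for high data rate wireless communication: Performance criterion and code construction," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[9] Y. Chaabouni and D. Gamarnik, "Price of quality: Sufficient conditions for sparse recovery using mixed-quality data," arXiv:2605.10713, 2026.

[10] A. R. Barron and A. Joseph, "Least squares superposition codes of moderate dictionary size, reliable at rates up to capacity," arXiv:1006.3780, 2010.

[11] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
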